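\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\Var}{\operatorname{Var}}

\title{Risk Minimization Needs Exponentially Many Samples in\\ Model-Free Batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

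\begin{document}
\maketitle

\begin{abstract}
This paper asks whether batch Reinforcement Learning (RL) can be solved as supervised learning is, by evaluating a loss on every candidate and keeping the best one. We allow every model-free loss: a candidate may attach any label to each state, and the loss is any function of the labels, actions and rewards. The function class is promised to contain whichever candidate the designer of the loss wants, for example its Bayes predictor. For horizon $H$ and a concentrability coefficient $C$ that is at least a fixed polynomial in $H$, we prove three results. (1) In the single sampling regime, Empirical Risk Minimization (ERM) needs $C^{\Omega(H)}$ samples for every such loss, and one loss attains $C^{O(H)}$. (2) With whole trajectories, the optimal sample complexity of ERM is $C^{\Theta(\sqrt H)}$. (3) For high-probability guarantees, the lower bounds extend to every validation score that rates one candidate at a time, although polynomially many samples suffice when candidates are compared in pairs. The lower bounds come from two Markov decision processes with opposite optimal actions, each of which can simulate the data of the other.
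\end{abstract}

\section{Introduction}

Statistical learning theory organizes supervised learning around a loss function. Predictors are trained by minimizing the loss and are compared by its value on held-out data. The guarantees combine a calibration inequality, which converts excess risk into the error of interest \citep{bjm}, with a bound on the excess risk by the Rademacher complexity of the function class \citep{bm}. If the class contains the Bayes predictor of the loss, nothing has to be assumed about its other members.

Whether batch RL has a loss of this kind is a basic question for both training and model selection \citep[Chapter 11]{sb}. \citet{djl} carried out the program above for the Bellman error. They showed that it is calibrated, and that ERM obeys a Rademacher bound if every state-action pair comes with two independent next states. With a single next state, they showed that minimizing the Bellman error takes a number of samples polynomial in the number of states, and they recovered risk bounds under completeness assumptions. \citet{fksx} then proved that no algorithm is sample-efficient when the class is only known to contain $Q^\star$.

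These negative results concern one loss and one target. A different loss could ask for advantages, variances, density ratios or a latent model, and its Bayes predictor could carry far more information than $Q^\star$. Indeed, for a suitable richer target, realizability is enough: \citet{zhan} obtain polynomial sample complexity with a minimax algorithm. There is therefore no information-theoretic barrier, and the following question remains. Is there \emph{any} loss for which ERM solves model-free batch RL as soon as the class contains the Bayes predictor?

We show that there is none, and we determine the cost of insisting on ERM. The loss and the target are arbitrary, and the minimization is exact. Our results are as follows.
\begin{itemize}
\item There are two MDPs with opposite optimal actions such that every labeling of the states of either one can be imitated in the other, up to an error exponentially small in $H$. Their states are described by $O(H\log C)$ bits.
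\item In the single sampling regime, the sample complexity of the best model-free ERM is $C^{\Theta(H)}$. The lower bound uses classes with $\log|\cF|=O(H^2\log C)$.
\item With whole trajectories it is $C^{\Theta(\sqrt H)}$.
\item No model-free validation score has sample complexity polynomial in $H$, $C$, $\log|\cF|$ and $\log(1/\delta)$ in either regime, even if it is an arbitrary statistic of the entire dataset.
\end{itemize}
Thus the obstacle found by \citet{djl} cannot be removed by changing the model-free surrogate. It also separates rules that score candidates one at a time from rules that compare them.

\subsection{Related Work}

\paragraph{Objectives for value learning}
The double sampling problem goes back at least to \citet{baird}, and \citet[Section 11.6]{sb} show that the Bellman error is not determined by observed features. Temporal difference learning is not a gradient method in general \citep{barnard}, although it is one for reversible chains \citep{ollivier}. \citet{cfmw} study which properties of a distribution become elicitable with repeated observations. These works treat a specified objective, update or property. We quantify over all losses and all auxiliary outputs.

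\paragraph{Lower bounds for batch RL}
Besides \citet{djl}, the closest results are those of \citet{fksx} and, for policy evaluation from trajectories, \citet{jrsw}. They apply to all algorithms, with a $Q$-function as the target. Ours apply to all targets, with a score as the selection rule. Some restriction on the rule is unavoidable at this generality (Proposition~\ref{prop:mm}). We borrow two ideas from these papers: hidden state aggregation can amplify rare transitions, and extra steps can erase the information carried by a trajectory. Our notion of a model-free rule is patterned on \citet{sun}. Computational separations between online RL and regression are given by \citet{gmr} and \citet{rf}. The separation here is statistical and involves no exploration.

\paragraph{Model selection}
Selection methods that avoid completeness use some candidates to test others \citep{xj,zhan,vsk}. Our results show that such joint tests cannot in general be replaced by a model-free validation loss.

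\paragraph{Mutual simulation}
Our pair of MDPs is an approximate analogue of local-global equivalence of graphs \citep{hls}. To build it we use the fact that a uniform mixture along a long chain barely changes when the chain is shifted by one place. This device is familiar from Rokhlin towers and from coherent state exchange \citep{ltw}.

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $\|f\|_\mu^2=\E_\mu f^2$. Distances between probability laws are in total variation. The letter $c$ denotes an absolute constant that may change between occurrences. For nonnegative numbers $x_1,\dots,x_n$, let $\Top_k(x_i)$ be the sum of the $k$ largest, or of all of them if $n\le k$.

\section{Preliminaries}

An episodic Markov decision process (MDP) has finite state sets $\cS_1,\dots,\cS_{H+1}$, action set $[A]$, transition kernels $\Pp_h$, and deterministic rewards $r_h:\cS_h\times[A]\to[0,1]$. We take $\cS_1=\{s_1\}$ and $\cS_{H+1}=\{s_{\rm end}\}$, and put $S=\max_h|\cS_h|$. The value functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ are defined as usual. A policy is \emph{$\eps$-optimal} if $V_1^\star(s_1)-V_1^\pi(s_1)\le\eps$.

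Let $P_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. Throughout, data are collected with uniformly random actions, and $\mu_h$ is the corresponding law of $(s_h,a_h)$. Lower bounds for this benign case also apply to any larger family of data distributions.

\begin{assumption}[Concentrability]\label{as:c}
$P_h^\pi(s,a)\le C\mu_h(s,a)$ for all $\pi,h,s,a$.
\end{assumption}

A \emph{sample} is an array $z=(s_h,a_h,r_h,s_h')_{h\in[H]}$, and a dataset $\cD=(z_1,\dots,z_n)$ consists of independent samples. In the \emph{single sampling regime}, the $H$ tuples of a sample are independent, with $(s_h,a_h)\sim\mu_h$ and $s_h'\sim\Pp_h(\cdot\mid s_h,a_h)$. This is the sampling scheme of \citet{djl}. In the \emph{trajectory regime}, a sample is one episode, so $s_h'=s_{h+1}$.

For $2\le h\le H$, a dataset records $2n$ states of $\cS_h$ in the first regime and $n$ in the second. It is \emph{collision-free} if these states are distinct for each such $h$.

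\section{Batch RL with Model-Free Losses}

Fix an arbitrary set $\Lambda$ of labels. A \emph{candidate} is a collection $\theta$ of maps $\theta_h:\cS_h\to\Lambda$. A \emph{decoder} assigns an action distribution to each step and label, and so turns $\theta$ into a policy $\pi_\theta$. For example, the label may be a vector of $Q$-values and the decoder may be greedy. The labeled version of a sample is
\[
\theta(z)=\big(\theta_h(s_h),\,a_h,\,r_h,\,\theta_{h+1}(s_h')\big)_{h\in[H]}.
\]

\begin{definition}[Model-free scores and losses]\label{def:score}
A \emph{score} is any real-valued function of $(\theta(z_1),\dots,\theta(z_n))$. A \emph{loss} is any real-valued function $\ell$ of one labeled sample, and ERM uses the score $\sum_i\ell(\theta(z_i))$. A score \emph{fails} on a finite class $\cF$ of candidates if some minimizer of the score over $\cF$ has a policy that is not $1/8$-optimal.
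\end{definition}

No boundedness, continuity or convexity is required. The designer also chooses a \emph{target} $\theta^M$ for every MDP $M$, and the class $\cF$ is promised to contain it. The natural target is a minimizer of the population risk $\E\,\ell(\theta(z))$ over all candidates, but any choice is allowed.

\begin{definition}[Sample complexity of ERM]
$N(H,C)$ is the infimum of the numbers $N$ with the following property. For every $A$ there are a label set, a loss, a decoder and targets such that, for every MDP $M$ with horizon $H$ and $A$ actions satisfying Assumption~\ref{as:c}, every finite $\cF\ni\theta^M$ and every $n\ge N\log(2|\cF|)$, ERM fails with probability at most $1/10$.
\end{definition}

With double samples, the analogous quantity is polynomial in $H$ and $C$, by Lemma 3.2 and Theorem 4.1 of \citet{djl} applied with the target $Q^\star$.

\section{Results for Single Sampling Regime}\label{sec:single}

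We first present the pair of MDPs behind our lower bounds and derive those bounds from it. We then give a matching loss and contrast ERM with a minimax algorithm.

\subsection{Twin MDPs}

A \emph{state map} $\phi$ from $M$ to $M'$ sends each state of $M$ to a state of $M'$ at the same step. It acts on samples by replacing the states and keeping the actions and rewards. If $\theta$ is a candidate for $M'$, then $\theta\circ\phi$ is a candidate for $M$, and $(\theta\circ\phi)(z)=\theta(\phi(z))$.

\begin{theorem}[Twin MDPs]\label{thm:twin}
Let $H\ge9$, let $b\ge H$ be an even integer, and put $K=H-3$ and $\eta_n=6n^2H^2b^{-K}$. There are MDPs $M_0,M_1$ with horizon $H$, $A=b^6$ and $S\le b^{10K+13}$ that satisfy Assumption~\ref{as:c} with $C=b^{29}$ and have the following properties.
\begin{enumerate}
\item[(i)] A $1/8$-optimal policy of $M_0$ and a $1/8$-optimal policy of $M_1$ never have the same action distribution at $s_1$.
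\item[(ii)] For each $j\in\{0,1\}$ there are a random state map $\phi_j$ from $M_j$ to $M_{1-j}$ and a coupling $\Gamma_j$ of a sample of $M_j$ with a sample of $M_{1-j}$, such that the following holds for every $n$. If $z_1,\dots,z_n$ are drawn from $M_j$ independently of $\phi_j$, then the law of $(z_i,\phi_j(z_i))_{i\in[n]}$ is within $\eta_n$ of $\Gamma_j^{\otimes n}$.
\item[(iii)] A dataset of size $n$ from either MDP is collision-free with probability at least $1-\eta_n$.
\end{enumerate}
\end{theorem}

It is essential that (ii) holds in both directions. Simulation in one direction is ordinary state aggregation. It only shows that the finer MDP has the smaller Bayes risk, and a loss can use the difference to reward the correct candidate. Simulation in both directions leaves almost no difference to use. A first consequence is that the calibration inequality for the Bellman error has no model-free single-sample counterpart with polynomial constants.

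\begin{corollary}[No calibration]\label{cor:cal}
For every decoder and every loss with values in $[0,1]$, one of $M_0,M_1$ has a candidate whose population risk is within $12H^2b^{-K}$ of the infimum over all candidates and whose policy is not $1/8$-optimal.
\end{corollary}

\subsection{Lower bound}

Corollary~\ref{cor:cal} is not yet a statistical barrier. A tiny gap between two risks can be easy to detect, because both are estimated on the same data and the noise may cancel. For instance, fitted Q-iteration is a lexicographic minimization of $H$ squared losses, and it is sample-efficient under completeness. The next theorem does not depend on the scale of the loss.

\begin{theorem}[Lower bound for ERM]\label{thm:erm}
In the setting of Theorem~\ref{thm:twin}, let $1\le n\le b^{K/3}/(20H)$. For every label set, loss and decoder, and all targets $\theta^0,\theta^1$ for $M_0,M_1$, there are $j\in\{0,1\}$ and a class $\cF\ni\theta^j$ with
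\[
\log|\cF|\le cH^2\log b
\]
on which ERM, given $n$ samples from $M_j$, fails with probability at least $1/5$.
\end{theorem}

For $b\in\{H,H+1\}$, the quantities $A$, $C$, $\log S$ and $\log|\cF|$ are all polynomial in $H$, and ERM fails with $H^{\Omega(H)}=S^{\Omega(1)}$ samples. So a polynomial dependence on the number of states, which \citet{djl} proved for the Bellman error, holds for ERM with every model-free loss. In our classes, every member other than the target fails to be $1/8$-optimal. Breaking ties uniformly at random therefore reduces the failure probability by at most half.

One might hope to escape by aggregating the data in some other way, such as medians, thresholds or statistics of pairs of samples. The next result covers all of these.

\begin{theorem}[Lower bound for scores]\label{thm:score}
In the setting of Theorem~\ref{thm:erm}, replace the loss by an arbitrary score. Each of the following holds for some $j$ and some class $\cF\ni\theta^j$.
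\begin{enumerate}
\item[(a)] $\log|\cF|\le c\sqrt n\,H^2\log b$, and the score fails with probability at least $2/5$.
\item[(b)] $\log|\cF|\le cH^2\log b$, and the score fails with probability at least $1/(10n)$.
\end{enumerate}
\end{theorem}

In (a), any class of functions indexed by $\cF$ and bounded by one has Rademacher complexity $O(Hn^{-1/4}\sqrt{\log b})$. This is exponentially small in $H$ for the largest permitted $n$, and yet the score fails with constant probability. Part (b) excludes every sample complexity bound that is polynomial in $H$, $C$, $\log|\cF|$ and $\log(1/\delta)$. For scores that are not sums, we do not exclude a guarantee at constant confidence whose sample size grows at least quadratically in $\log|\cF|$.

\subsection{A matching loss}

The upper bound folds the stages of policy search by dynamic programming \citep{psdp} into one loss, with geometrically decreasing weights.

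\begin{theorem}[Upper bound for ERM]\label{thm:upper}
For all $H,A,C$ and $\eps\in(0,1]$ there are a loss and a decoder with the following property. Suppose Assumption~\ref{as:c} holds and the finite class $\cF$ contains a minimizer of the population risk over all candidates. If
\[
n\ge 8A^2\,(7CH^2/\eps)^{8H}\log(2|\cF|/\delta),
\]
then with probability at least $1-\delta$, every empirical risk minimizer is $\eps$-optimal.
\end{theorem}

\begin{corollary}\label{cor:rate}
In the single sampling regime, $N(H,C)=C^{\Theta(H)}$ for all sufficiently large $H$ and all $C\ge(2H)^{29}$.
\end{corollary}

\subsection{Minimax algorithm}

The exponential cost disappears if two candidates may be evaluated jointly. Let a label consist of weights $w_h(s,\cdot)\in[0,C]^A$ and a value $v_h(s)\in[-H,H]$, with $v_{H+1}=0$. The decoder plays $a$ with probability proportional to $w_h(s,a)$, and uniformly if all weights vanish. For $\beta=\eps/(2CH)$, let $\hat L(w,v)$ be the average over the dataset of
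\begin{equation}\label{eq:lag}
v_1(s_1)+\sum_{h=1}^H\Big[w_h(s_h,a_h)\big(r_h+v_{h+1}(s_h')-v_h(s_h)\big)-\beta w_h(s_h,a_h)^2\Big].
\end{equation}
The minimax algorithm returns a candidate $(w,v)\in\cF$ that maximizes $\min_{(w',v')\in\cF}\hat L(w,v')$. The following is an episodic version of the result of \citet{zhan}. We include a proof so that the separation holds within a single model.

\begin{proposition}\label{prop:mm}
Let $\eps\in(0,1]$. Every MDP satisfying Assumption~\ref{as:c} has a target such that, if $\cF$ contains it and $n\ge cC^4H^{12}\eps^{-6}\log(2|\cF|/\delta)$, the minimax algorithm is $\eps$-optimal with probability at least $1-\delta$. This holds in both regimes.
\end{proposition}

Theorems~\ref{thm:erm} and~\ref{thm:score} apply to these same labels and targets. The data and the class contain enough information, but no score can extract it.

\section{Results for Trajectory Regime}

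A loss on trajectories can use Monte Carlo returns and importance weights. This helps substantially, but it does not bring the sample complexity down to a polynomial.

\begin{theorem}[Trajectories]\label{thm:traj}
The following hold in the trajectory regime.
\begin{enumerate}
\item[(a)] Theorems~\ref{thm:twin}, \ref{thm:erm} and~\ref{thm:score} and Corollary~\ref{cor:cal} hold with $K=\lfloor\sqrt H\rfloor-1$.
\item[(b)] For every $m\in[H]$, Theorem~\ref{thm:upper} holds with the condition
\[
n\ge8A^{2m}(7CH^2/\eps)^{8\lceil H/m\rceil}\log(2|\cF|/\delta).
\]
\item[(c)] $N(H,C)=C^{\Theta(\sqrt H)}$ for all sufficiently large $H$ and all $C\ge(2H)^{29}$.
\end{enumerate}
\end{theorem}

The loss in (b) uses importance weights inside blocks of $m$ steps and bootstraps between blocks. The bound is exponential in $H$ at both extremes, $m=1$ and $m=H$. By (c), blocks of length $\sqrt H$ are optimal among all model-free losses, up to the constant in the exponent.

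\section{Examples}

We list some objectives covered by Definition~\ref{def:score}, followed by the ones that lie outside it.

\paragraph{Temporal difference losses.}
A label can hold $Q$-values, return distributions, advantages and variance corrections, for any number of horizons. Every weighted combination of losses on these outputs is covered. So are single objectives in value and density-ratio variables, and multi-step and importance-weighted losses.

\paragraph{Latent models.}
A label can hold a learned representation of the state together with the parameters of a latent dynamics model, as in \citet{deepmdp}. Latent prediction errors are losses. Contrastive criteria that take negative examples from the dataset are scores.

\paragraph{Candidates with their own critics.}
A label can list the outputs of a whole class of critics supplied with the candidate. The largest empirical Bellman violation found by those critics is then a score.

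\paragraph{Methods that are not covered.}
The likelihood of a transition model reads the identity of the next state, so it is not model-free. The same goes for criteria that use a fixed kernel on raw states. The minimax algorithm analyzed by \citet{djl} uses a helper class that is shared by all candidates and is assumed to be complete. Our lower bounds are consistent with all guarantees under completeness, since we assume only that $\cF$ contains the target.

\section{Conclusion}

We determined how many samples risk minimization needs in model-free batch RL when the loss and its target can be chosen freely. The answer is $C^{\Theta(H)}$ from transitions and $C^{\Theta(\sqrt H)}$ from trajectories. A polynomial high-probability guarantee therefore requires an additional resource, such as double samples, a structural assumption on the class, access to raw states, or a comparison between candidates. Our construction uses $A$ and $C$ polynomial in $H$, and it does not address the case where they are constant.

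\appendix

\section{Proof of Results for Twin MDPs (Theorem~\ref{thm:twin})}\label{app:twin}

We treat both regimes together. In the single sampling regime let $K=H-3$ and $m=0$. In the trajectory regime let $K=m=\lfloor\sqrt H\rfloor-1$. Since $H\ge9$, both choices satisfy $K(m+1)+3\le H$. Put
\[
T=b^K,\qquad q=b^{-4},\qquad A=b^6.
\]

\paragraph{Proof outline}
We build $T$ systems, indexed by $t=0,\dots,T-1$. In system $t$, a signal can be steered to the reward with high probability if $t$ is even, and only with low probability if $t$ is odd. System $t+1$ can imitate the one-step statistics of system $t$. The MDP $M_0$ mixes the even systems and $M_1$ mixes the odd ones, so the shift $t\mapsto t-1$ exchanges the two mixtures up to a boundary term of order $1/T$.

\subsection{A chain of kernels}

Take the complete $b$-ary tree of depth $K$ and number its leaves $0,\dots,T-1$ from left to right. Give each leaf one extra child, called its \emph{source}. Let $v^t_0,v^t_1,\dots,v^t_{K+1}$ be the path from the source of leaf $t$ to the root.

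Each node $v$ has a \emph{mark} $\alpha_v\in\{0\}\cup[A]$ and a \emph{spare key} $e_v$, which is uniform on $[A]$. All these variables are independent. The node is \emph{live} if $\alpha_v\ne0$, and the mark of a live node is uniform on $[A]$. The source of leaf $t$ is live if and only if $t$ is even. Every other node is live with probability $q$. Hence, for every node $v$ and action $a$,
\begin{equation}\label{eq:child}
\sum_{u\text{ a child of }v}\Pp(\alpha_u=a)\le 1/A.
\end{equation}
The \emph{key} $\kappa_v$ equals $\alpha_v$ if $v$ is live and $e_v$ otherwise. It is uniform and independent of whether $v$ is live. Define
\[
o_v(a)=\ind[\,v\text{ is live, or some child of }v\text{ has mark }a\,].
\]
Let $\rho^t$ be the list of marks of all left siblings of $v_1^t,\dots,v_K^t$. It has fewer than $bK$ entries. For $0\le i\le K+1$, the \emph{configuration} at level $i$ is
\[
Y_i^t(a)=\big(\rho^t,\;a,\;\kappa_v,\;o_v(a)\big),\qquad v=v_i^t .
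\]
Let $a,a'$ be uniform actions, independent of each other and of the tree. We call $(Y_i^t(a),a',Y_{i+1}^t(a'))$ a \emph{link} of system $t$. Let $\bar\nu_i^t$ be the law of $Y_i^t(a)$, and let $P_i^t(\cdot\mid y,a')$ be the conditional law of the third entry of the link given the first two.

\begin{lemma}\label{lem:link}
For $0\le t\le T-2$ there are a random variable $\xi^t$, independent of all configurations of system $t+1$, and maps $\psi_i^t$ such that
\[
Y_i^t(a)=\psi_i^t\big(Y_i^{t+1}(a),\xi^t\big)\qquad\text{for all $i$ and $a$}.
\]
The map $\psi^t_{K+1}$ preserves the bit $o$.
\end{lemma}

\begin{proof}
Let $i_*\in[K]$ be the highest level at which the paths of $t$ and $t+1$ differ, and let $u=v_{i_*}^t$. Then $u$ is the sibling immediately to the left of $v_{i_*}^{t+1}$, so $\alpha_u$ is an entry of $\rho^{t+1}$. Let $\xi^t$ consist of $e_u$ and the marks and spare keys of all strict descendants of $u$. System $t+1$ uses only the variables of the nodes on its path and the marks of their children. Since $u$ is not on that path, $\xi^t$ is independent of them.

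The entries of $\rho^t$ at levels $i_*$ and above appear in $\rho^{t+1}$, and the others appear in $\xi^t$. The action $a$ is part of $Y_i^{t+1}(a)$. It remains to recover the key and the bit. For $i>i_*$, which includes the root, they are the same in both systems. For $i\le i_*$ they are functions of $a$, $\alpha_u$ and $\xi^t$.
\end{proof}

To keep the state space small, let $\nu_i^t$ be $\bar\nu_i^t$ conditioned on $\rho^t$ having at most $K$ nonzero entries. The excluded event has probability at most
\begin{equation}\label{eq:trunc}
(bKq)^{K+1}\le1/T.
\end{equation}
The kernel $P_i^t$ leaves $\rho$ unchanged. Under a uniform action it therefore carries $\nu_i^t$ to $\nu_{i+1}^t$, just as it carries $\bar\nu_i^t$ to $\bar\nu_{i+1}^t$.

\subsection{Hard instance construction}

At steps $2,\dots,H$, a state of $M_j$ is a tuple $(t,g,\tau,y)$. The index $t\in\{0,\dots,T-1\}$ satisfies $t\equiv j\pmod2$, the \emph{flag} $g$ is a bit, the \emph{tag} $\tau$ lies in $[T]$, and $y$ is in the support of $\nu_i^t$, where the level $i$ is determined by the step. The index and the flag stay fixed during an episode. There are four kinds of steps.
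\begin{itemize}
\item \emph{First step.} Action $1$ earns $1/2$ and sets $g=0$. Any other action earns $0$ and sets $g=1$. In both cases $t$ is drawn uniformly from the indices of parity $j$, the tag is drawn uniformly, and $y\sim\nu_0^t$.
\item \emph{Waiting step at level $i$.} Action $1$ keeps the state. Any other action draws a fresh uniform tag and a fresh $y\sim\nu_i^t$.
\item \emph{Climbing step from level $i$.} Action $a$ keeps the tag and replaces $y$ by a draw from $P_i^t(\cdot\mid y,a)$.
\item \emph{Last step.} At level $K+1$, the reward is $g\cdot o$, where $o$ is the last entry of $y$.
\end{itemize}
Waiting and climbing earn nothing. There are $K+1$ climbing steps, with $m$ waiting steps between consecutive ones. The remaining $H-K(m+1)-3$ steps are waiting steps at level $0$.

There are at most $(bKA+1)^K\le b^{8K}$ possible lists $\rho$ for each $t$. Hence
\[
S\le (T/2)\cdot2\cdot T\cdot b^{8K}\cdot2A^2\le b^{10K+13}.
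\]
Under uniform actions, induction over the steps shows that at level $i$ the variables $t,g,\tau$ are independent, $t$ and $\tau$ are uniform, and $y\sim\nu_i^t$ given all three.

\paragraph{Concentrability.}
The ratio $P_1^\pi/\mu_1$ is at most $A$. Consider a later step and condition on $t$, whose law does not depend on the policy. The current pair $(\tau,\rho)$ was drawn at one of at most $H$ earlier steps, and all these draws have the same law. Its probability under any policy is therefore at most $H$ times its probability under $\mu_h$.

Now fix $(t,\tau,\rho)$ and consider the remaining coordinates under $\mu_h$. Each value of the flag has probability at least $1/A$. The stored action, the key and the current action are independent and uniform. Given these, each value of $o$ has probability either $0$ or at least $q$. Indeed, $o$ is deterministic at level $0$. At other levels, $o=1$ whenever the node is live, while by (\ref{eq:child}) the value $o=0$ is either excluded by $\rho$ and the stored action or has probability at least $1-q-1/A$. States with $\mu_h$-probability zero cannot be reached by any policy. Altogether,
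\[
P_h^\pi/\mu_h\le HA^4/q\le b^{29}.
\]

\paragraph{Value of $M_0$.}
Consider the policy that sets $g=1$, plays action $1$ while waiting, and plays the current key when climbing. The source is live, so $o=1$ at level $0$, and $\rho=0$ with probability at least $1-bKq\ge1-b^{-2}$.

Let $y$ be a configuration at level $1\le i\le K$ with $\rho=0$ and $o=1$. By (\ref{eq:child}),
\[
\Pp\big(v_i^t\text{ is live}\mid Y_i^t(a)=y\big)\ge\frac{q}{q+1/A}\ge1-b^{-2}.
\]
At level $0$ this probability is one. If $v_i^t$ is live, its mark equals its key, and playing the key gives $o=1$ at the next level. The policy thus earns at least $1-(K+1)b^{-2}\ge7/8$.

\paragraph{Value of $M_1$.}
Call a configuration \emph{dark} if $\rho=0$ and $o=0$. For odd $t$ the source is not live. By (\ref{eq:child}), a draw from any $\bar\nu_i^t$ is dark with probability at least $1-bKq-q-1/A\ge1-b^{-2}$, and passing to $\nu_i^t$ only increases this probability.

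In a dark configuration at level $i$, neither $v_i^t$ nor any of its left siblings is live. Whatever action is played, a climb can then produce $o=1$ only if $v_{i+1}^t$ or a right sibling of $v_i^t$ is live. The marks of these nodes are independent of the configuration, so this has probability at most $bq\le b^{-2}$. Under any policy, all configurations in the episode are therefore dark with probability at least $1-Hb^{-2}\ge7/8$.

\paragraph{Proof of (i).}
Action $1$ has value $1/2$ at $s_1$ in both MDPs. Every other action has optimal value at least $7/8$ in $M_0$ and at most $1/8$ in $M_1$. A $1/8$-optimal policy therefore plays action $1$ with probability at most $1/3$ in $M_0$ and at least $2/3$ in $M_1$.

\subsection{Mutual simulation}

For every $t\ge1$ and every tag $\tau$, draw an independent copy $\xi_{t,\tau}$ of the variable $\xi^{t-1}$ from Lemma~\ref{lem:link}. At level $i$ define
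\[
\bar\phi(t,g,\tau,y)=\big(t-1,\;g,\;\tau,\;\psi_i^{t-1}(y,\xi_{t,\tau})\big),
\]
with an arbitrary fixed value when $t=0$. Let $\phi_j$ be $\bar\phi$ followed by a fixed map that leaves the states of $M_{1-j}$ unchanged and sends everything else to some state of $M_{1-j}$ at that step.

We divide each sample into \emph{pieces}. A piece begins with a draw of a tag and a configuration, and continues through the states that inherit this tag. In the single sampling regime, the first state of each tuple with $h\ge2$ counts as a draw. A sample has at most $2H$ pieces, and their tags are independent and uniform. In a dataset of size $n$, all pieces therefore have distinct tags except with probability $2n^2H^2/T$. Different states recorded at the same step belong to different pieces, so this proves (iii).

\begin{lemma}\label{lem:one}
If $z$ is one sample from $M_j$, independent of $\phi_j$, then the law of $\phi_j(z)$ is within $4H^2/T$ of the law of a sample from $M_{1-j}$.
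\end{lemma}

\begin{proof}
Let $\bar M_j$ be defined like $M_j$, with $\bar\nu$ in place of $\nu$. By (\ref{eq:trunc}), the sample laws of $M_j$ and $\bar M_j$ are within $2H/T$. We first work with $\bar M_0$ and $\bar M_1$.

The \emph{frame} of a sample consists of its indices, flags, tags and non-climbing actions. It determines the division into pieces. Given the frame, the configurations and climbing actions of different pieces are independent. Call a frame \emph{regular} if its pieces have distinct tags and no piece contains two climbs. In the single sampling regime a piece never contains two climbs. In the trajectory regime this requires $m$ consecutive plays of action $1$ in one of $K$ gaps, which has probability at most $KA^{-m}\le H/T$. So a frame is irregular with probability at most $(2H^2+H)/T$.

A sample contains at most $H$ independent indices. If $t$ is uniform on the indices of parity $j$, then the law of $t-1$ is within $2/T$ of the uniform law on the indices of parity $1-j$. We can thus couple the frames of $\bar M_j$ and $\bar M_{1-j}$ so that, except with probability $2H/T$, the second is obtained from the first by subtracting one from every index.

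Condition on such a pair of regular frames. Apart from repeated states, each piece of the first sample is a draw from some $\bar\nu_i^t$ or a link of system $t$. Different pieces use different variables $\xi_{t,\tau}$. By Lemma~\ref{lem:link}, $\bar\phi$ turns the pieces into independent draws from $\bar\nu_i^{t-1}$ and links of system $t-1$. The rewards remain correct, because $\bar\phi$ preserves the flag and the bit at the root. This is exactly the conditional law of the second sample.

Adding the errors, including two uses of (\ref{eq:trunc}), the law of $\bar\phi(z)$ is within $(2H^2+7H)/T\le4H^2/T$ of the sample law of $M_{1-j}$. The final map in the definition of $\phi_j$ fixes that law, so it cannot increase the distance.
\end{proof}

\paragraph{Proof of (ii).}
Let $\Gamma_j^\circ$ be the law of $(z,\phi_j(z))$. If no tag occurs in two different samples, then the samples use disjoint sets of variables $\xi_{t,\tau}$, and applying $\phi_j$ to all of them has the same law as applying independent copies of $\phi_j$. The law of $(z_i,\phi_j(z_i))_{i\in[n]}$ is therefore within $2n^2H^2/T$ of $(\Gamma_j^\circ)^{\otimes n}$.

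By Lemma~\ref{lem:one} and maximal coupling, we can alter the second coordinate of $\Gamma_j^\circ$ with probability at most $4H^2/T$ so that it has exactly the sample law of $M_{1-j}$. Call the result $\Gamma_j$. The total error is at most $(2n^2+4n)H^2/T\le\eta_n$. \qed

\section{Proof of Lower Bounds (Corollary~\ref{cor:cal}, Theorems~\ref{thm:erm} and~\ref{thm:score})}

The arguments below use only the conclusions of Theorem~\ref{thm:twin}. Together with Appendix~\ref{app:twin}, they therefore also prove Theorem~\ref{thm:traj}(a).

Call a candidate \emph{good} for an MDP if its policy is $1/8$-optimal there. Every state map fixes $s_1$. By Theorem~\ref{thm:twin}(i),
\begin{equation}\label{eq:bad}
\theta\text{ is good for }M_{1-j}\quad\Longrightarrow\quad\theta\circ\phi\text{ is not good for }M_j,\text{ for every state map }\phi.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
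Choose $\theta^j$ with excess risk at most $\eta_1$ in $M_j$. We may assume that both are good. By symmetry, suppose that the risk of $\theta^0$ in $M_0$ is at most the risk of $\theta^1$ in $M_1$. By Theorem~\ref{thm:twin}(ii) with $n=1$, some realization of $\phi_1$ makes the risk of $\theta^0\circ\phi_1$ in $M_1$ at most the risk of $\theta^0$ in $M_0$ plus $\eta_1$. This candidate has excess risk at most $2\eta_1$, and it is not good by (\ref{eq:bad}).
\end{proof}

\subsection{The function classes}

From now on $n\le b^{K/3}/(20H)$ and $\eta=\eta_n$, so that $\eta\le1/(8000n)$. If a target $\theta^j$ is not good, the class $\{\theta^j\}$ proves both theorems. Assume that both targets are good. For an integer $k\ge1$, define the random class
\[
\cF_j^k=\{\theta^j\}\cup\big\{\theta^{1-j}\circ\phi:\ \phi\text{ differs from }\phi_j\text{ on at most }2Hk\text{ states}\big\}.
\]
By (\ref{eq:bad}), a score fails on $\cF_j^k$ unless $\theta^j$ is its unique minimizer. Moreover $|\cF_j^k|\le1+(HS^2)^{2Hk}$, where $S$ is the larger of the two state counts. Hence
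\[
\log|\cF_j^k|\le ckH^2\log b.
\]
It suffices to bound the failure probability on average over $\phi_j$, since some realization of $\phi_j$ then attains the bound.

The \emph{skeleton} of a sample is its list of actions and rewards. To \emph{edit} a sample means to replace its states by other states of the same MDP, keeping the skeleton, and keeping $s_h'=s_{h+1}$ in the trajectory regime. We will use the following observation.
\begin{quote}
$(\ast)$ Let $\cD$ be a collision-free dataset from $M_j$, and let $\cD'$ be obtained from $\phi_j(\cD)$ by editing at most $k$ samples. Then some candidate in $\cF_j^k$ that is not good labels $\cD$ as $\theta^{1-j}(\cD')$.
\end{quote}
To see this, redefine $\phi_j$ on the at most $2Hk$ states at steps $2,\dots,H$ that occur in those samples. They occur nowhere else in $\cD$.

\subsection{Analyzing ERM (Theorem~\ref{thm:erm})}

Take $k=1000$, and let $f_j$ be the probability that ERM fails on $\cF_j^k$ in $M_j$. For an array $z$ with states in $M_0$, let
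\[
X(z)=\ell(\theta^0(z))-\min\big\{\ell(\theta^0(z')):z'\text{ is an edit of }z\big\}\ \ge\ 0 .
\]
The minimum is over a finite set and depends only on the skeleton of $z$.

If ERM does not fail in $M_0$, then $\theta^0$ beats $\theta^1\circ\phi_0$, that is,
\begin{equation}\label{eq:win0}
\sum_i\ell(\theta^0(z_i))<\sum_i\ell\big(\theta^1(\phi_0(z_i))\big).
\end{equation}
If ERM does not fail in $M_1$ and the dataset is collision-free, then $(\ast)$ gives
\begin{equation}\label{eq:win1}
\sum_i\ell(\theta^1(z_i))<\sum_i\ell\big(\theta^0(\phi_1(z_i))\big)-\Top_k\big(X(\phi_1(z_i))\big).
\end{equation}
In both experiments, each sample has the same skeleton as its image.

The second marginal of $\Gamma_0$ equals the first marginal of $\Gamma_1$. We can therefore draw i.i.d.\ triples $(z_i',\tilde z_i,z_i'')$ with $(z_i',\tilde z_i)\sim\Gamma_0$ and $(\tilde z_i,z_i'')\sim\Gamma_1$. By parts (ii) and (iii) of Theorem~\ref{thm:twin}, with probability at least $1-f_0-f_1-3\eta$ the three skeletons agree in every triple and (\ref{eq:win0}) and (\ref{eq:win1}) both hold for these pairs:
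\[
\sum_i\ell(\theta^0(z_i'))<\sum_i\ell(\theta^1(\tilde z_i))<\sum_i\ell(\theta^0(z_i''))-\Top_k\big(X(z_i'')\big).
\]
Subtracting the minima in the definition of $X$ from the two outer terms yields
\[
\sum_iX(z_i')<\sum_iX(z_i'')-\Top_k\big(X(z_i'')\big).
\]
Both $z_i'$ and $z_i''$ are samples of $M_0$, so $X(z_i')$ and $X(z_i'')$ have the same law. By Lemma~\ref{lem:trim}, the last event has probability at most $0.55$. Hence $f_0+f_1\ge0.45-3\eta>2/5$, and one of $f_0,f_1$ exceeds $1/5$. \qed

\subsection{Analyzing general scores (Theorem~\ref{thm:score})}

Choose $(p,p',k)=(0.01,\,0.99,\,\lceil4\sqrt n\rceil)$ for part (a), and $(p,p',k)=(\frac12,\,\frac12+\frac1{4n},\,1)$ for part (b). By Lemma~\ref{lem:nbhd}, under a product measure on $n$ coordinates, the Hamming $k$-neighborhood of a set of measure at least $p$ has measure at least $p'$.

Let $\sigma$ be the list of skeletons in the dataset, and write $\Pp^j$ for probability under $M_j$. Let $x_j(\sigma)$ be the smallest $x$ such that the score of $\theta^j$ is at most $x$ with $\Pp^j(\cdot\mid\sigma)$-probability at least $p$. Set $x_j(\sigma)=0$ if $\sigma$ has probability zero. State maps preserve skeletons, so by Theorem~\ref{thm:twin}(ii) the two laws of $\sigma$ are within $\eta$. Hence
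\[
\Pp^1(x_0\le x_1)+\Pp^0(x_1\le x_0)\ge1-\eta .
\]
By symmetry, assume that $G=\{\sigma:x_0(\sigma)\le x_1(\sigma)\}$ satisfies $\Pp^1(G)\ge(1-\eta)/2$.

Let $E$ be the set of datasets with states in $M_0$ such that $\sigma\in G$ and editing at most $k$ samples can bring the score of $\theta^0$ to at most $x_0(\sigma)$. The samples of $M_0$ are independent given $\sigma$, so $\Pp^0(E)\ge p'\,\Pp^0(G)$. For a dataset $\cD$ from $M_1$, Theorem~\ref{thm:twin}(ii) then gives
\[
\Pp\big(\phi_1(\cD)\in E\big)\ge p'\,\Pp^1(G)-2\eta .
\]
By the definition of $x_1$, the event that $\sigma\in G$ and $\theta^1$ scores strictly below $x_1(\sigma)$ has probability at most $p\,\Pp^1(G)$. Suppose this event does not occur, $\phi_1(\cD)\in E$, and $\cD$ is collision-free. By $(\ast)$, some candidate in $\cF_1^k$ that is not good has score at most $x_0(\sigma)\le x_1(\sigma)$, which is at most the score of $\theta^1$. The failure probability is therefore at least
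\[
(p'-p)\,\Pp^1(G)-3\eta\ \ge\ \frac{p'-p}{2}-4\eta .
\]
This is at least $2/5$ in part (a), and at least $\frac1{8n}-\frac1{2000n}\ge\frac1{10n}$ in part (b). \qed

\section{Proof of Upper Bounds}

\subsection{The matching loss (Theorems~\ref{thm:upper} and~\ref{thm:traj}(b))}

Divide $[H]$ into $J=\lceil H/m\rceil$ consecutive blocks of length at most $m$. Block $j$ starts at step $h_j$, with $h_1=1$ and $h_{J+1}=H+1$. When $m=1$, each term below involves a single tuple, so the argument also covers the single sampling regime.

Take $\Lambda=[A]\times[0,1]$. The first coordinate of a label is the action $\pi_h(s)$ played by the decoder. The second, multiplied by $H-h+1$, is a value $v_h(s)$. For each block define
\[
W_j=\prod_{h=h_j}^{h_{j+1}-1}A\,\ind[a_h=\pi_h(s_h)],\qquad
G_j=\sum_{h=h_j}^{h_{j+1}-1}r_h+v_{h_{j+1}}\big(s'_{h_{j+1}-1}\big)\ \in[0,H].
\]
Block $j$ contributes two \emph{stages}. Its policy stage has loss $W_j(1-G_j/H)$, and the parameters of this stage are the maps $\pi_h$ in the block. Its value stage has loss $W_j(v_{h_j}(s_{h_j})-G_j)^2/H^2$ and parameter $v_{h_j}$. Each stage loss takes values in $[0,A^m]$. Since $\E W_j=1$, its expectation lies in $[0,1]$.

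Order the stages from the last block to the first, with the policy stage first within each block, and call their losses $\ell_1,\dots,\ell_{2J}$. Then $\ell_i$ depends only on the parameters of stages $1,\dots,i$. Put
\[
\ell=\sum_{i=1}^{2J}\lambda^{i-1}\ell_i\in[0,2A^m],\qquad\lambda=\Big(\frac{\eps}{7CH^2}\Big)^2 .
\]
A population minimizer exists by compactness. The assumed sample size is $n\ge8A^{2m}\lambda^{-4J}\log(2|\cF|/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical minimizer $(\pi,v)$ has population risk within $\lambda^{2J}$ of the minimum over all candidates.

Let $\Delta_i$ be the largest decrease in $\E\ell_i$ that can be achieved by changing only the parameters of stage $i$. Such a change leaves the earlier terms of the risk intact and increases the later ones by at most $2\lambda^i$ in total. Thus $\lambda^{i-1}\Delta_i\le2\lambda^i+\lambda^{2J}$, and so $\Delta_i\le3\lambda$.

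Let $U_j^{\pi'}(s)$ be the expectation of $G_j$ when block $j$ starts at $s$ and follows $\pi'$. Let $U_j^\star=\max_{\pi'}U_j^{\pi'}$, which one deterministic policy attains at all states. Weighting by $W_j$ changes the actions in the block from uniform to $\pi$. The bounds $\Delta_i\le3\lambda$ therefore read
\[
\E_{\mu_{h_j}}\big[U_j^\star-U_j^\pi\big]\le3\lambda H,\qquad \big\|v_{h_j}-U_j^\pi\big\|_{\mu_{h_j}}^2\le3\lambda H^2 .
\]
For any policy $\pi'$, telescoping gives
\[
V_1^{\pi'}(s_1)-v_1(s_1)=\sum_{j=1}^J\E_{\pi'}\big[(U_j^{\pi'}-v_{h_j})(s_{h_j})\big].
\]
Apply this identity to an optimal policy and to $\pi$, and use Assumption~\ref{as:c}:
\begin{align*}
V_1^\star(s_1)-V_1^\pi(s_1)
&\le C\sum_{j=1}^J\E_{\mu_{h_j}}\big[U_j^\star-U_j^\pi+2|v_{h_j}-U_j^\pi|\big]\\
&\le CH^2\big(3\lambda+2\sqrt{3\lambda}\big)\le7CH^2\sqrt\lambda=\eps. \tag*{\qed}
\end{align*}

\subsection{Optimal rates (Corollary~\ref{cor:rate} and Theorem~\ref{thm:traj}(c))}

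Assumption~\ref{as:c} at the first step implies $A\le C$, and $H\le C$ by hypothesis. The upper bounds follow by taking $\eps=1/8$ and $\delta=1/10$, with $m=1$ or $m=\lceil\sqrt H\rceil$.

For the lower bounds, let $b$ be the largest even integer with $b^{29}\le C$. Then $b\ge2H$ and $\log b=\Theta(\log C)$. Theorem~\ref{thm:erm} with $n=\lfloor b^{K/3}/(20H)\rfloor$ gives $N(H,C)\ge n/(cH^2\log b)$. This is $C^{\Omega(K)}$ for large $H$. \qed

\subsection{Minimax algorithm (Proposition~\ref{prop:mm})}

We follow the regularized Lagrangian argument of \citet{zhan}. The occupancy ratios $w^\pi=(P_h^\pi/\mu_h)_h$, taken to be zero where $\mu_h$ vanishes, form a compact convex set and take values in $[0,C]$. Let $w^\circ$ maximize
\[
\Psi(w)=\sum_h\E_{\mu_h}\big[w_hr_h-\beta w_h^2\big]
\]
over this set, and let $\pi^\circ$ be its policy. Comparison with an optimal policy gives $V_1^\star(s_1)-V_1^{\pi^\circ}(s_1)\le\beta CH=\eps/2$.

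By first-order optimality, $\pi^\circ$ maximizes the return from $s_1$ for the reward $r^\circ=r-2\beta w^\circ$, which lies in $[-1,1]$. Let $v^\circ$ be the optimal value function for $r^\circ$. The target is $(w^\circ,v^\circ)$.

Let $L$ be the expectation of (\ref{eq:lag}). Telescoping shows that $L(w^\circ,v)=\Psi(w^\circ)$ for every $v$. Also, $r_h^\circ+\Pp_hv_{h+1}^\circ-v_h^\circ\le0$ and $v_1^\circ(s_1)=\sum_h\E_{\mu_h}[w_h^\circ r_h^\circ]$. For every $w\ge0$, these two facts give
\[
L(w,v^\circ)\le v_1^\circ(s_1)+\beta\sum_h\E_{\mu_h}\big[2w_hw_h^\circ-w_h^2\big]=\Psi(w^\circ)-\beta\sum_h\|w_h-w_h^\circ\|_{\mu_h}^2 .
\]

Let $\Delta$ be the largest value of $|\hat L-L|$ over pairs of candidates in $\cF$. The selected weights $\hat w$ satisfy $L(\hat w,v^\circ)\ge\Psi(w^\circ)-2\Delta$, and hence $\sum_h\|\hat w_h-w_h^\circ\|_{\mu_h}^2\le2\Delta/\beta$. Let $\hat\pi$ be the decoded policy. The actions in the data are uniform, so normalizing the weights at each state yields
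\[
\E_{\pi^\circ}\big\|\hat\pi_h(\cdot\mid s_h)-\pi_h^\circ(\cdot\mid s_h)\big\|_1\le2\,\E_{\mu_h}|\hat w_h-w_h^\circ| .
\]
By the performance difference identity and the Cauchy--Schwarz inequality,
\[
V_1^{\pi^\circ}(s_1)-V_1^{\hat\pi}(s_1)=\sum_h\E_{\pi^\circ}\big\langle(\pi_h^\circ-\hat\pi_h)(\cdot\mid s_h),\,Q_h^{\hat\pi}(s_h,\cdot)\big\rangle\le2H\sqrt{2H\Delta/\beta}.
\]
This is at most $\eps/2$ when $\Delta\le\eps^3/(64CH^4)$. Expression (\ref{eq:lag}) is bounded by $5CH^2$ in absolute value, so Hoeffding's inequality and a union bound over $|\cF|^2$ pairs give the stated sample size. \qed

\section{Auxiliary Results}

We use two classical inequalities.
\begin{itemize}
\item \emph{Berry--Esseen} \citep{vb}. If $W$ is a sum of i.i.d.\ centered variables bounded by $u$ in absolute value, and $\Var W>0$, then $|\Pp(W>0)-1/2|\le u/\sqrt{\Var W}$.
\item \emph{Bounded differences} \citep{mcd}. If $f$ is a function of $n$ independent variables that changes by at most one when a single variable changes, then for $x>0$ each of $\Pp(f-\E f\ge x)$ and $\Pp(\E f-f\ge x)$ is at most $e^{-2x^2/n}$.
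\end{itemize}

\begin{lemma}[Trimmed sums]\label{lem:trim}
Let $(X_i,X_i')$, $i\in[n]$, be i.i.d.\ pairs of nonnegative random variables such that $X_1$ and $X_1'$ have the same law. For $k=1000$,
\[
\Pp\Big(\sum_iX_i'<\sum_iX_i-\Top_k(X_i)\Big)\le0.55 .
\]
\end{lemma}

\begin{proof}
The event is empty if $n\le k$. Otherwise choose $u\ge0$ with
\[
\Pp(X_1>u)\le\frac k{2n}\le\Pp(X_1\ge u).
\]
By Chebyshev's inequality, more than $k$ of the $X_i$ exceed $u$ with probability at most $2/k$, and fewer than $k/4$ of them are at least $u$ with probability at most $8/k$. Outside these two events,
\[
\Top_k(X_i)\ge\sum_i(X_i-u)_++uk/4 .
\]
The event in the lemma then implies
\[
W:=\sum_i\big(\min\{X_i,u\}-\min\{X_i',u\}\big)>uk/4 .
\]
This is impossible if $u=0$, so let $u>0$. The terms of $W$ are i.i.d., centered and bounded by $u$. If $\Var W\le ku^2$, then Chebyshev's inequality gives $\Pp(W>uk/4)\le16/k$. Otherwise the Berry--Esseen inequality gives $\Pp(W>0)\le1/2+k^{-1/2}$. The total probability is at most $1/2+k^{-1/2}+10/k<0.55$.
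\end{proof}

\begin{lemma}[Hamming neighborhoods]\label{lem:nbhd}
Let $\Pp$ be a product measure on a product of $n$ finite sets, and let $B^k$ be the set of points within Hamming distance $k$ of a set $B$.
\begin{enumerate}
\item[(a)] If $\Pp(B)\ge0.01$ and $k\ge4\sqrt n$, then $\Pp(B^k)\ge0.99$.
\item[(b)] If $\Pp(B)\ge1/2$, then $\Pp(B^1)\ge1/2+1/(4n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the bounded differences inequality to the distance $f$ from $B$, and let $x=\sqrt{n\log(100)/2}$. The lower tail and $\Pp(f=0)\ge0.01$ give $\E f\le x$. The upper tail then gives $\Pp(f>2x)\le0.01$, and $2x\le4\sqrt n$.

(b) Let $p=\Pp(B)$. Draw two independent points and turn the first into the second one coordinate at a time. Every point on this path has law $\Pp$. With probability $p(1-p)$ the path starts in $B$ and ends outside it, and then one of its last $n$ points lies in $B^1\setminus B$. Hence $\Pp(B^1)\ge p+p(1-p)/n$. The right-hand side is nondecreasing in $p$ on $[0,1]$.
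\end{proof}

\end{document}
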